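# Matching Pursuit with Redundant Blocks: A Sharp Coherence Condition, and Beyond It with Random Atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Peotta and Vandergheynst gave a coherence condition under which Matching Pursuit, applied to a signal generated by $m$ blocks of a dictionary, selects atoms from those blocks only. We replace it by a weaker condition that is sharp for every shape of block. We then pass the order $1/\mu$ at which worst-case guarantees stop, where $\mu$ is the coherence of the subspaces spanned by the blocks. Take fixed subspaces of dimension $K$, large compared with the logarithm of their number, and draw in each a suitable number of random atoms, exponential in $K$. On every sufficiently well-conditioned set of blocks, and for signals with random directions and arbitrary amplitudes, the unmodified algorithm selects correct blocks for exponentially many iterations with high probability, for $m$ up to the order $\min\{\mu^{-2},\sqrt K/(\mu\log mK)\}$. An example shows that this fails if the blocks are made too redundant.**

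## I. Introduction

Greedy algorithms are among the simplest tools for expanding a signal over a redundant dictionary. Matching Pursuit (MP) [1] repeatedly subtracts from the residual its projection on the best correlated atom. When all atoms are nearly orthogonal, it selects only the atoms of a sparse signal and converges exponentially [2], [3].

Many dictionaries contain groups of strongly correlated atoms, and one can then only hope to identify the groups. Peotta and Vandergheynst [4] formalized this with block incoherent dictionaries. Their main result [4, Theorem 2] is that MP never leaves a set of $m$ blocks generating the signal if
$$K\mu_{1_B}(m)+\xi+K\mu_{1_B}(m-1)<1. \tag{1}$$
Here $K$ is the largest rank of a block, $\mu_{1_B}$ the cumulative block coherence and $\xi$ the disparity. They observed that random signals behave much better than (1) predicts, and called for a finer analysis.

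Later worst-case results mostly use the coherence $\mu$ between the subspaces spanned by the blocks. Eldar, Kuppinger and Bölcskei [5] obtained $(2m-1)\mu<1$ for pursuits that project on a whole orthonormal block at each step. Elhamifar and Vidal [6] treated convex programs with redundant blocks. For a single subspace, conditions based on covering radii and dual points appear in [7], [8].

Average-case results pass the order $1/\mu$ for convex programs [9], [10]. They also do so for orthogonal pursuits when the whole dictionary is random [11], when the coefficients decay [12], or when many channels share a support [13]. Those pursuits visit each block once. MP returns to every block indefinitely, so its later residuals are shaped by its own earlier choices. We know of no previous block selection guarantee for MP beyond the order $1/\mu$ on general fixed subspaces.

This paper improves (1) in three steps.

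1. For all dictionaries and signals, it suffices that $\mu_{1_B}(m)+\mu_{1_B}(m-1)<\beta^2$, where $\beta$ measures the redundancy of the blocks. This condition follows from (1), gains a factor of up to $K$ even when $\xi=0$, and is sharp.
2. With polynomially many random atoms in each block of large enough rank, $m$ can be of order $1/\mu$. This holds with high probability for each fixed signal, over polynomially many iterations.
3. Our main result concerns more redundant random blocks, well-conditioned supports and signals with random directions. In good packings of $\mathbb R^d$, with exponentially many (in $K$) atoms per block, it allows $m$ of order $\min\{\sqrt d,\,d/K\}$ up to logarithms, over exponentially many iterations. In a standard such packing, (1) stops at the order $\sqrt d/K^{3/2}$, and no guarantee valid for all signals can pass the order $\sqrt{d/K}$.

Section II contains the definitions. Sections III and IV prove the selection results, and Section V the rates of convergence. Section VI gives examples showing the role of the hypotheses. Section VII applies the main result to Grassmannian packings.

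## II. Coherence and Redundancy of Blocks

Signals lie in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean or operator norm. The dictionary is a disjoint union of finite blocks $B_1,\dots,B_N$ of unit vectors. We write $V_j=\operatorname{span}B_j$, $P_j$ for the orthogonal projection on $V_j$, and $K=\max_j\dim V_j$. For a set $I$ of $m<N$ indices, let $B_I=\bigcup_{i\in I}B_i$ and $V_I=\operatorname{span}B_I$. When $f\in V_I$, the blocks indexed by $I$ are called *correct*.

MP starts from $r_0=f$. At step $t$ it chooses an atom $g_t$ maximizing $|\langle r_t,g_t\rangle|$ and sets
$$r_{t+1}=r_t-c_tg_t,\qquad c_t=\langle r_t,g_t\rangle .$$
We change the sign of $g_t$ if necessary so that $c_t\ge0$. Note that $\|r_{t+1}\|^2=\|r_t\|^2-c_t^2$.

*Definition 1* ([4]): The cumulative block coherence is
$$\mu_{1_B}(m)=\max_{|I|=m}\ \max_{g\notin B_I}\ \sum_{i\in I}\max_{g'\in B_i}|\langle g,g'\rangle|.$$
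The disparity $\xi$ is the least number such that every $B_i$ contains a basis of $V_i$ whose Gram matrix has off-diagonal absolute row sums at most $\xi$. The redundancy parameters are
$$\beta_i=\min_{v\in V_i,\ \|v\|=1}\ \max_{g\in B_i}|\langle v,g\rangle|,\qquad \beta=\min_i\beta_i .$$

Each block defines two mutually dual norms on its span:
$$|v|_i=\max_{g\in B_i}|\langle v,g\rangle|,\qquad \|v\|_{(i)}=\min\Big\{\sum_{g\in B_i}|a_g|:\ v=\sum_{g\in B_i}a_gg\Big\}.$$

*Definition 2:* The *cumulative atomic coherence* is
$$\nu(m)=\max_{|I|=m}\ \max_{g\notin B_I}\ \sum_{i\in I}\|P_ig\|_{(i)} .$$

The remaining quantities depend only on the subspaces.

*Definition 3:* The subspace coherence is $\mu=\max_{i\ne j}\|P_iP_j\|$. Given $I$, let $\mathcal H$ be the space of families $x=(x_i)_{i\in I}$ with $x_i\in V_i$ and $\|x\|^2=\sum\|x_i\|^2$. Define the symmetric operator $A$ on $\mathcal H$ and the number $\delta(I)$ by
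$$(Ax)_i=P_i\sum_{k\in I\setminus\{i\}}x_k,\qquad \delta(I)=\|A\|.$$

Since $\|\sum x_i\|^2=\|x\|^2+\langle x,Ax\rangle$, the number $\delta(I)$ is the usual isometry constant of the set $I$.

## III. Exact Block Selection for All Signals

*Theorem 1:* Suppose that
$$\nu(m)+\nu(m-1)<1. \tag{2}$$
Then for every set $I$ of $m$ blocks and every $f\in V_I$, MP

1) selects atoms from correct blocks only, as long as the residual is nonzero;
2) converges exponentially to $f$.

Condition (2) holds if $(2m-1)\mu<\beta$. It also holds if
$$\mu_{1_B}(m)+\mu_{1_B}(m-1)<\beta^2, \tag{3}$$
and (3) is implied by (1).

*Proof of Theorem 1.* As in [2], we compare the best correct and incorrect correlations. Let $r=\sum_{i\in I}x_i\neq0$ with $x_i\in V_i$, and put $M=\max_i|x_i|_i>0$. For every atom $g$,
$$|\langle x_i,g\rangle|=|\langle x_i,P_ig\rangle|\le M\|P_ig\|_{(i)} .$$
Hence $|\langle r,g\rangle|\le M\nu(m)$ for $g\notin B_I$. Testing $r$ against an atom at which $M$ is attained gives
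$$\max_{g\in B_I}|\langle r,g\rangle|\ge M\big(1-\nu(m-1)\big). \tag{4}$$
By (2) the selected atom is correct, so the next residual is again in $V_I$. Induction proves the first assertion. The second is proved, with its rate, in Section V.

For $v\in V_i$ we have $\|v\|\le|v|_i/\beta$, and by duality $\|v\|_{(i)}\le\|v\|/\beta$. Taking $v=P_ig$ yields
$$\nu(k)\le k\mu/\beta,\qquad \nu(k)\le\mu_{1_B}(k)/\beta^2. \tag{5}$$
Finally, apply Geršgorin's theorem to the basis in Definition 1. It gives $K|v|_i^2\ge(1-\xi)\|v\|^2$ on $V_i$, so
$$\beta^2\ge(1-\xi)/K. \tag{6}$$
Thus (1) implies (3). □

The right side of (3) tends to 1 as the blocks become dense, whereas (1) never allows more than $1/K$. Example 1 shows that (2) and (3) are sharp.

## IV. Exact Block Selection with Random Atoms

From now on in this section, the subspaces $V_j$ are fixed and all have dimension $K$. A *random block* consists of $n$ independent uniform unit vectors of $V_j$, and different random blocks are independent. The atoms are drawn once, before MP starts. We describe their number by the parameter $b$ defined by
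$$n(1-b^2)^{(K-1)/2}=K^4,\qquad\text{and we assume } 0<b\le\tfrac12. \tag{7}$$
Thus $\log(n/K^4)$ is of order $b^2K$.

If $g$ is uniform on the unit sphere of $\mathbb R^K$, $K\ge3$, then for a unit vector $v$ and $0\le a\le1$,
$$K^{-1}(1-a^2)^{(K-1)/2}\le\mathbb P(|\langle g,v\rangle|\ge a)\le(1-a^2)^{(K-1)/2}. \tag{8}$$
Both bounds follow from the fact that $1-\langle g,v\rangle^2$ has the $\mathrm{Beta}(\frac{K-1}2,\frac12)$ law. We also use the standard bound
$$\mathbb E\,e^{\langle g,v\rangle}\le e^{\|v\|^2/(2K)},\qquad v\in\mathbb R^K. \tag{9}$$

*Lemma 1:* If $K\ge8$, a random block satisfies $\beta_i\ge b$ with probability at least $1-e^{-K^2}$.

*Proof.* Take a $1/K$-net of the sphere with at most $(3K)^K$ points. We have $1-(b+1/K)^2\ge(1-b^2)(1-2/K)$. By (7) and (8), an atom has absolute correlation at least $b+1/K$ with a given point with probability at least $K^3/(4n)$. The probability that some point of the net has no such atom is at most $(3K)^Ke^{-K^3/4}\le e^{-K^2}$. □

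Following Tropp and Gilbert [11], we study the *restricted run*, in which MP may use only $B_I$. As long as no other atom competes successfully, it coincides with the true run. Their independence argument already removes the factor $\beta$ from $(2m-1)\mu<\beta$, up to a constant, for each fixed signal.

*Theorem 2:* Let all blocks be random, with $K\ge8$. For an integer $T\ge1$ and $0<\eta<1$, put $\kappa^2=\log(nNT/\eta)/\log(n/K^4)$, and suppose that $(\kappa m+m-1)\mu<1$. For each fixed set $I$ of $m$ blocks and each fixed $f\in V_I$, MP selects only correct blocks in its first $T$ iterations with probability at least $1-\eta-me^{-K^2}$.

*Proof of Theorem 2.* Define $a$ by $(1-a^2)^{(K-1)/2}=\eta/(nNT)$. Concavity of $1-e^{-x}$ gives $a\le\kappa b$. The restricted run is independent of the incorrect blocks. By (8), except with probability $\eta$, we have $|\langle r_t,g\rangle|\le a\|P_jr_t\|$ for all $t<T$, $j\notin I$ and $g\in B_j$.

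Write $r_t=\sum x_i$ and $\lambda=\max\|x_i\|$. Incorrect correlations are then at most $\kappa bm\mu\lambda$. On the events of Lemma 1, the best correct correlation is at least $b(1-(m-1)\mu)\lambda$, which is larger. □

For instance, $n\ge K^8NT/\eta$ gives $\kappa\le\sqrt2$. To pass the order $1/\mu$, we must show that the components of the residual never line up with an incorrect subspace. This is our main result.

*Theorem 3:* There is an absolute constant $c_0>0$ with the following property. Let $I$ be a set of $m$ indices. Let the blocks $B_i$, $i\in I$, be random as in (7), and let the other blocks be arbitrary. Let
$$f=\sum_{i\in I}\sigma_i\zeta_i,$$
where the $\sigma_i>0$ are arbitrary fixed amplitudes and the $\zeta_i$ are uniform unit vectors of $V_i$, independent of each other and of the random blocks. Suppose that
$$\log(NK)\le c_0b^4K,\qquad \delta(I)\le\frac{c_0}{\log(mK)}, \tag{10}$$
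$$m\le c_0\,b^2\min\Big\{\frac1{\mu^2},\ \frac{\sqrt K}{\mu\log(mK)}\Big\}. \tag{11}$$
Then, with probability at least $1-e^{-c_0b^4K}$, MP selects only correct blocks in its first $T=\lfloor e^{c_0b^4K}\rfloor$ iterations.

By (7) and (10), the theorem covers values of $\log n$ from the order $\sqrt{K\log(NK)}$ to the order $K$. Section VII shows that the condition on $\delta(I)$ holds for most supports in a good packing.

The idea is that a selected atom damps the residual in its block and adds a new, nearly isotropic component. Old components are damped faster than the residual shrinks, so any alignment is forgotten. A similar picture underlies greedy coding with random codebooks [14] and pursuits with random subdictionaries [15], where the available atoms change at every step. Here they do not change, and the order of the blocks is adaptive. We pay for that order with a union bound offset by the dimension $K$, as [13] does for sets of selected atoms.

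The proof needs some notation and three lemmas. We assume the hypotheses of Theorem 3 with $c_0$ small, which forces $K$ to be large. The letter $C$ denotes absolute constants independent of $c_0$. Put
$$\gamma=b^2,\qquad q=1-\gamma,\qquad \varepsilon=1/100,\qquad\delta=\delta(I).$$

Consider the restricted run, with ties broken by a fixed order of the atom labels. Let $i_t$ be the block chosen at step $t$. Write $r_t=\sum_{i\in I}x_i(t)$ with $x_i(t)\in V_i$; this decomposition is unique because $\delta<1$. Define
$$\lambda_t=\max_i\|x_i(t)\|,\qquad y_t=P_{i_t}r_t,\qquad h_j(t)=P_j\sum_{k\in I\setminus\{j\}}x_k(t)\quad(1\le j\le N).$$
Define $z_t\in V_{i_t}$ by $c_tg_t=\gamma y_t+b\|y_t\|z_t$. Step $t$ changes only the component $i=i_t$, according to
$$x_i(t+1)=q\,x_i(t)-\gamma h_i(t)-b\|y_t\|z_t. \tag{12}$$

Call step $t$ *regular* if

- (R1) $\|h_j(t)\|\le\varepsilon b\lambda_t$ for all $j\le N$;
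- (R2) $c_t\ge b\|P_ir_t\|$ for all $i\in I$;
- (R3) the selected atom has not been selected before;
- (R4) $c_t\le(1+\varepsilon)b\|y_t\|$.

Conditions (R1) and (R2) imply
$$c_t\ge0.995\,b\lambda_t. \tag{13}$$
An atom of an incorrect block $j$ has correlation at most $\|h_j(t)\|\le0.01\,b\lambda_t$. It therefore suffices to prove that the first $T$ steps are regular.

Let $\mathcal R_t$ be the event that steps $0,\dots,t-1$ are regular. Let $\mathcal F_t$ be generated by $f$ and by the labels and values of the atoms selected at these steps. Then $\mathcal R_t\in\mathcal F_t$.

*Lemma 2:* If step $s$ is regular and $i=i_s$, then $\|y_s\|\le2\lambda_s$ and
$$q^{3/4}\|x_i(s)\|\le\|x_i(s+1)\|\le q^{1/4}\|x_i(s)\|,\qquad \|x_i(s+1)\|\ge\lambda_s/2. \tag{14}$$
In particular $\lambda_s/2\le\lambda_{s+1}\le\lambda_s$. If steps $s,\dots,s'$ are regular and the block $i_{s'}$ is chosen $k$ times among them, then
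$$\lambda_{s'}\le2q^{k/4}\lambda_s. \tag{15}$$

*Proof.* By (R1), $\|y_s\|\le1.005\lambda_s$. By (R4) and (13), $c_s\le1.016\,b\lambda_s$ and $\|y_s\|\ge0.985\lambda_s$. Hence $\|x_i(s)\|\ge0.98\lambda_s$. Moreover
$$\|x_i(s)\|^2-\|x_i(s+1)\|^2=c_s\big(c_s-2\langle h_i(s),g_s\rangle\big),$$
which lies between $0.97\gamma\|x_i(s)\|^2$ and $1.1\gamma\|x_i(s)\|^2$. For $\gamma\le1/4$ we have $q^{3/2}\le1-1.1\gamma$ and $1-0.97\gamma\le q^{1/2}$. This proves (14). For (15), use $\lambda_{s'}/2\le\|x_{i_{s'}}(s'+1)\|\le q^{k/4}\lambda_s$. □

The next lemma says that the unused atoms retain almost all of their randomness.

*Lemma 3:* Let $t<T$ and $i\in I$, and let $v\in V_i$ be $\mathcal F_t$-measurable. On $\mathcal R_t$,
$$\mathbb E\big[\mathbf 1\{\mathcal R_{t+1},\,i_t=i\}\,e^{\langle v,z_t\rangle}\,\big|\,\mathcal F_t\big]\le K^5e^{3\|v\|^2/K}, \tag{16}$$
$$\mathbb P\big(\text{step $t$ satisfies (R3) but not (R4)}\,\big|\,\mathcal F_t\big)\le2mK^4e^{-\varepsilon\gamma(K-1)}. \tag{17}$$

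*Proof.* Fix $f$ and a possible history of selected labels and values. This fixes $r_s$ and $c_s$ for $s<t$. Up to null sets, the run follows this history exactly when every other atom $g$ of $B_I$ satisfies $|\langle g,r_s\rangle|\le c_s$ for all $s<t$. This is a separate constraint on each atom. Hence, given $\mathcal F_t$, each unused atom is uniform on the part of its sphere where the constraint holds.

By (R2) and (8), the excluded part has measure at most $Tq^{(K-1)/2}\le1/2$. Consequently, for every function $\Psi\ge0$ determined by the history,
$$\mathbb E\Big[\sum_{g\in B_i\text{ unused}}\Psi(g)\,\Big|\,\mathcal F_t\Big]\le2n\,\mathbb E_g\Psi(g), \tag{18}$$
where $g$ on the right is uniform on the sphere of $V_i$.

Let $y=P_ir_t$. We may assume $y\ne0$, since otherwise block $i$ is not selected. Write a uniform atom, after a change of sign, as
$$g=\alpha\,y/\|y\|+\sqrt{1-\alpha^2}\,\psi,\qquad\alpha\ge0.$$
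Here $\psi$ is uniform on the sphere of $V_i\cap y^\perp$ and independent of $\alpha$. Put $\chi=\alpha^2-\gamma$. By (7) and (8),
$$n\,\mathbb P_g(\chi\ge x)\le K^4e^{-(K-1)x/2},\qquad x\ge0. \tag{19}$$
Failure of (R4) requires $\chi>2\varepsilon\gamma$. Summing (18) over the blocks gives (17).

If $g$ is selected at a regular step, then $0\le\chi\le\gamma$ and
$$z_t=\frac\chi b\,\frac y{\|y\|}+\frac\alpha b\sqrt{1-\alpha^2}\,\psi .$$
The first term contributes to $\langle v,z_t\rangle$ at most
$$\|v\|\sqrt\chi\le\frac{\|v\|^2}{K-1}+\frac{(K-1)\chi}4 .$$
Since $\alpha^2\le2\gamma$, (9) in dimension $K-1$ bounds the exponential moment of the second contribution by $e^{\|v\|^2/(K-1)}$. Integrating (19) gives $n\,\mathbb E_g[\mathbf 1\{\chi\ge0\}e^{(K-1)\chi/4}]\le2K^4$. By (18), the left side of (16) is at most $4K^4e^{2\|v\|^2/(K-1)}$, which proves (16). □

We now control how (12) propagates its inputs. Put
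$$W=m\lceil12\log(2m)/\gamma\rceil,\qquad t_0=\max\{0,t-W\}.$$
Given a word $(i_{t_0},\dots,i_{t-1})$ of indices from $I$, consider the linear recursion in $\mathcal H$
$$X_{i_s}(s+1)=qX_{i_s}(s)-\gamma(AX(s))_{i_s}+b\,w_s,\qquad w_s\in V_{i_s}, \tag{20}$$
in which the other components are unchanged. For $a\in\mathcal H$, linearity gives
$$\langle a,X(t)\rangle=\sum_{i\in I}\langle u_i,X_i(t_0)\rangle+\sum_{s=t_0}^{t-1}\langle v_s,w_s\rangle, \tag{21}$$
where $u_i\in V_i$ and $v_s\in V_{i_s}$ depend only on $a$ and on the word.

*Lemma 4:* Suppose that $\mathcal R_t$ holds and that the word is the one followed by the run. Put
$$\omega_s=(\lambda_s/\lambda_t)^{7/6},\qquad\rho_i(s)=\max\{1,\|x_i(s)\|/\lambda_t\}^{7/6}.$$
Then
$$\sum_i\rho_i(t_0)^2\|u_i\|^2+\sum_s\omega_s^2\|v_s\|^2\le C\|a\|^2. \tag{22}$$

*Proof.* For an arbitrary solution of (20), define
$$S=\sum_i\frac{\|X_i(t_0)\|^2}{\rho_i(t_0)^2}+\sum_s\frac{\|w_s\|^2}{\omega_s^2},\qquad F=\gamma\sum_s\frac{\|(AX(s))_{i_s}\|^2}{\omega_s^2}.$$
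By duality it suffices to prove $\|X(t)\|^2\le CS$.

Let $\tilde w_s=bw_s-\gamma(AX(s))_{i_s}$, so that $\sum_s\|\tilde w_s\|^2/(\gamma\omega_s^2)\le2(S+F)$. For $i=i_s$, Lemma 2 gives
$$\rho_i(s+1)\ge q^{7/8}\rho_i(s),\qquad\rho_i(s+1)\ge\omega_s/3,\qquad\rho_i(s)\le\omega_s .$$
By convexity and $1-q^{1/8}\ge\gamma/8$,
$$\|qX_i(s)+\tilde w_s\|^2\le q^{15/8}\|X_i(s)\|^2+\frac8\gamma\|\tilde w_s\|^2 .$$
Therefore $\Phi(s)=\sum_i\|X_i(s)\|^2/\rho_i(s)^2$ satisfies
$$\Phi(s+1)\le\Phi(s)-\frac\gamma8\,\frac{\|X_{i_s}(s)\|^2}{\omega_s^2}+\frac{72\|\tilde w_s\|^2}{\gamma\omega_s^2}.$$
We have $\Phi(t)=\|X(t)\|^2$. The increment $D_s=X(s+1)-X(s)$ has the single component $\tilde w_s-\gamma X_{i_s}(s)$. Summing over $s$ thus gives
$$\|X(t)\|^2+\sum_s\frac{\|D_s\|^2}{\gamma\omega_s^2}\le C(S+F). \tag{23}$$

It remains to bound $F$. For $p\ge0$ let
$$J_p=\{s\in[t_0,t):2^p\le\omega_s<2^{p+1}\},\qquad\Delta_p^2=\sum_{s\in J_p}\frac{\|D_s\|^2}{\gamma\omega_s^2}.$$
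The $J_p$ are intervals, and later times have smaller $p$. By (15), each block occurs at most $6/\gamma$ times in $J_p$. Write $D_J=\sum_{s\in J}D_s$. By Cauchy–Schwarz in each block, every family of disjoint subsets $J$ of $J_p$ satisfies
$$\sum_J\|D_J\|^2\le24\cdot4^p\Delta_p^2. \tag{24}$$
Put $Y_p=X(t)-\sum_{p'<p}D_{J_{p'}}$. Then
$$2^{-p}\|Y_p\|\le2^{-p}\|X(t)\|+5\sum_{p'<p}2^{p'-p}\Delta_{p'} .$$
Young's convolution inequality and (23) give $\sum_p4^{-p}\|Y_p\|^2\le C(S+F)$.

We finish with the Rademacher–Menshov argument. (A similar logarithm arises from triangular truncation in the analysis of relaxation methods [16].) Divide $J_p$ into dyadic intervals, counted from its right end, on at most $L=1+\lfloor\log_2W\rfloor$ levels. For $s\in J_p$, the vector $Y_p-X(s)$ is the sum of the increments over a final segment of $J_p$. Such a segment is a disjoint union of at most $L$ dyadic intervals. Hence
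$$\max_{s\in J_p}\|(AX(s))_i\|^2\le2\|(AY_p)_i\|^2+2L\sum_{J\text{ dyadic}}\|(AD_J)_i\|^2 .$$
Sum over $i$, apply (24) on each level, and use again that each block occurs at most $6/\gamma$ times in $J_p$. This gives
$$F\le6\delta^2\sum_p\big(2\cdot4^{-p}\|Y_p\|^2+48L^2\Delta_p^2\big)\le C\delta^2L^2(S+F).$$
By (10), $1/\gamma\le K$, so $L\le C\log(mK)$ and $\delta L\le Cc_0$. For small $c_0$ we get $F\le S$, and (23) completes the proof. □

*Proof of Theorem 3.* We bound the probability that there is a first irregular step $t<T$, taking (R1)–(R4) in order. At such a step $\mathcal R_t$ holds.

*Condition (R1).* We may assume $\mu>0$, and we put $\theta=\mu\sqrt m$. Fix $t<T$, $j\le N$, and a vector $g$ in a $\frac12$-net of the sphere of $V_j$ with at most $5^K$ points. Define $a\in\mathcal H$ by $a_k=P_kg$ for $k\ne j$, and $a_j=0$ if $j\in I$. Then $\|a\|\le\theta$ and $\langle a,x(t)\rangle=\langle g,h_j(t)\rangle$.

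By (12), $x(s)$ solves (20) with $w_s=-\|y_s\|z_s$. Let $O$ be the set of blocks selected before $t_0$. Then (21) reads
$$\langle g,h_j(t)\rangle=\sum_{i\in O}\langle u_i,x_i(t_0)\rangle+\sum_{i\in I\setminus O}\sigma_i\langle u_i,\zeta_i\rangle+Z,\qquad Z=-\sum_s\|y_s\|\langle v_s,z_s\rangle. \tag{25}$$
We bound each term from above on $\mathcal R_t$, using a parameter $H\ge K$ chosen below.

If $O\neq\emptyset$, then $t-t_0=W$, so some block is chosen at least $12\log(2m)/\gamma$ times between $t_0$ and $t$. By (15), $\lambda_t\le2(2m)^{-3}\lambda_{t_0}$. For $i\in O$, (14) at its last selection before $t_0$ gives $\|x_i(t_0)\|\ge\lambda_{t_0}/2\ge m^3\lambda_t$. Hence $\|x_i(t_0)\|/\rho_i(t_0)\le\lambda_t/\sqrt m$. By (22) and Cauchy–Schwarz, the first term of (25) is at most $C\theta\lambda_t$.

For each fixed word and each fixed set $O$, the $u_i$ are deterministic. By (9), applied without any conditioning, the second term is at most
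$$\Big(\frac{2H}K\sum_{i\in I\setminus O}\sigma_i^2\|u_i\|^2\Big)^{1/2}$$
except with probability $e^{-H}$. For the word and set produced by the run, $\sigma_i=\|x_i(t_0)\|\le\lambda_t\rho_i(t_0)$ when $i\notin O$. By (22), the bound is then at most $C\theta\lambda_t\sqrt{H/K}$.

For the third term, fix a word and an integer $0\le k\le W$. Put
$$\tau=\frac{2^k\sqrt{HK}}{\theta\lambda_{t_0}},\qquad Q=\sum_s\|P_{i_s}r_s\|^2\|v_s\|^2 .$$
With the word fixed, the vector $-\tau\|P_{i_s}r_s\|v_s$ is $\mathcal F_s$-measurable for $s\ge t_0$. Applying (16) successively for $s=t-1,\dots,t_0$ gives
$$\mathbb E\big[\mathbf 1\{\mathcal R_t,\text{ the run follows the word}\}\,e^{\tau Z-3\tau^2Q/K}\big]\le K^{5W}.$$
So, outside an event of probability $K^{5W}e^{-H}$, a run in $\mathcal R_t$ that follows the word satisfies $Z\le H/\tau+3\tau Q/K$. For such a run $\|y_s\|\le2\lambda_t\omega_s$, and (22) gives $Q\le C\theta^2\lambda_t^2$. By Lemma 2, one of the values of $k$ satisfies $\lambda_t\le2^{-k}\lambda_{t_0}\le2\lambda_t$. That value yields $Z\le C\theta\lambda_t\sqrt{H/K}$.

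Take the union over $t$, $j$, $g$, the word, $O$ and $k$. The exceptional events have total probability at most
$$TN\,5^Km^W\big(2^m+(W+1)K^{5W}\big)e^{-H}.$$
Since $TN\le e^K$, this is at most $e^{-K}$ for $H=C(K+W\log(mK))$. The norm of $h_j(t)$ is at most twice its largest inner product with the net. Thus, outside these events, $\mathcal R_t$ implies
$$\|h_j(t)\|\le C\Big(\mu\sqrt m+\frac{\mu m\log(mK)}{b\sqrt K}\Big)\lambda_t\le C\sqrt{c_0}\,b\lambda_t$$
for all $j$, where we used (11). For small $c_0$ this is (R1).

*Condition (R2).* By Lemma 1, it holds at all steps except with probability $me^{-K^2}$.

*Condition (R3).* For $s<s'<T$, apply (16) at time $s'$ with $v=\pm(\varepsilon\gamma K/6)P_ig_s$, and sum over $i$. This gives
$$\mathbb P\big(\mathcal R_{s'+1},\ |\langle g_s,z_{s'}\rangle|>\varepsilon\gamma\big)\le2mK^5e^{-\varepsilon^2\gamma^2K/12}.$$
Exclude all these events. Suppose that $\mathcal R_t$ holds and that step $t$ satisfies (R1) and (R2). Fix $s<t$, let $i=i_s$, and put
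$$\varphi(s')=|\langle g_s,x_i(s')\rangle|/\|x_i(s')\|.$$
Since $\langle g_s,r_{s+1}\rangle=0$, we have $\langle g_s,x_i(s+1)\rangle=-\langle g_s,h_i(s+1)\rangle$. By (R1) and (14), $\varphi(s+1)\le2\varepsilon b$. The value of $\varphi$ changes only when block $i$ is selected. At each such step $s'\in(s,t)$, (12) and (14) give
$$\varphi(s'+1)\le q^{1/4}\varphi(s')+6\varepsilon b\gamma .$$
As $1-q^{1/4}\ge\gamma/4$, it follows that $\varphi(t)\le24\varepsilon b$. Hence $|\langle g_s,r_t\rangle|\le25\varepsilon b\lambda_t<c_t$ by (13). No earlier atom is selected again, which is (R3).

*Condition (R4).* When (R3) holds, its failure probability is bounded by (17).

Altogether, the probability of an irregular step before time $T$ is at most
$$e^{-K}+me^{-K^2}+2T^2mK^5e^{-\varepsilon^2\gamma^2K/12}+2TmK^4e^{-\varepsilon\gamma(K-1)} .$$
Each of $T$, $m$ and $K$ is at most $e^{c_0\gamma^2K}$. For small $c_0$, the sum is therefore at most $e^{-c_0\gamma^2K}$. □

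## V. Rate of Convergence

Once the selections are known to be correct, the decay of the residual depends only on the correct blocks.

*Theorem 4:* Under the hypotheses of Theorem 1,
$$\|r_t\|^2\le\|f\|^2\Big(1-\frac{\beta^2(1-\nu(m-1))}m\Big)^t\qquad(t\ge0). \tag{26}$$
Under those of Theorem 3, on the event that the first $T$ steps are regular,
$$\|r_t\|^2\le\|f\|^2\Big(1-\frac{b^2(1-\delta(I))}m\Big)^t\qquad(t\le T). \tag{27}$$
In the second case, block $i$ has been selected by any time $t\le T$ at which the right side of (27) is below $(1-\delta(I))\sigma_i^2$.

*Proof of Theorem 4.* In the notation of the proof of Theorem 1, $\|x_i\|\le M/\beta$ and $\|P_ir_t\|\le c_t/\beta$. By (4),
$$\|r_t\|^2=\sum_{i\in I}\langle x_i,P_ir_t\rangle\le\frac{mMc_t}{\beta^2}\le\frac{mc_t^2}{\beta^2(1-\nu(m-1))}.$$
This proves (26). For (27), use (R2) together with
$$\sum_{i\in I}\|P_ir_t\|^2=\|x(t)+Ax(t)\|^2\ge(1-\delta(I))\|r_t\|^2 .$$
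If block $i$ has not been selected, then $\|x_i(t)\|=\sigma_i$, so $\|r_t\|^2\ge(1-\delta(I))\sigma_i^2$. □

By (5) and (6), the bound (26) implies [4, Theorem 3]. For dense blocks it tends to the rate of block MP in [5].

## VI. Examples

The first example shows that Theorem 1 is sharp whatever the shape of the blocks.

*Example 1:* Let $B\subset\mathbb R^K$ be any spanning block, with redundancy parameter $\beta$ attained at the unit vector $u$. Let $m\ge2$ and $0<\tau\le1/m$. There are unit vectors $a_0,\dots,a_m$ with pairwise inner products $-\tau$. Embed $\mathbb R^K$ isometrically $m+1$ times. The $i$th embedding sends $u$ to $a_i$, and the images of $u^\perp$ are orthogonal to each other and to all the $a_i$. Let $B_i$ be the $i$th image of $B$.

If $g\in B_j$ is the image of $g'\in B$ and $i\ne j$, then $P_ig=-\tau\langle g',u\rangle a_i$. Also $\|a_i\|_{(i)}=1/\beta$. Hence
$$\nu(k)=k\tau,\qquad\mu_{1_B}(k)=k\tau\beta^2,$$
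and both (2) and (3) read $(2m-1)\tau<1$.

For $f=a_1+\dots+a_m$, the best correct correlation is $\beta(1-(m-1)\tau)$, and the best correlation with $B_0$ is $\beta m\tau$. They tie when $(2m-1)\tau=1$. For larger $\tau$, MP selects the incorrect block.

For smaller $\tau$, we have $\|f\|^2=m(1-(m-1)\tau)$, so the first step attains equality in (26). In particular, taking $K=1$ shows that the factor $1-\beta^2/m$ stated in [4, Theorem 4] needs the correction made in (26). Lemma 1 of [4] fails for this $f$.

The second example shows that Theorem 3 needs both a random signal and an upper limit on the redundancy.

*Example 2:* Let $m$ be large, $\mu=33/m$, and $\tau>0$ small. Choose unit vectors with $\langle a_0,a_i\rangle=\mu$ and $\langle a_i,a_k\rangle=-\tau$ for distinct $i,k\in I=\{1,\dots,m\}$. Let $V_i=a_i\otimes\mathbb R^K$, which we identify with $\mathbb R^K$. Then $\delta(I)=(m-1)\tau$, and Theorem 3 applies with $b\in[\frac14,\frac12]$ once $K\ge C\log^2m$.

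For a unit vector $u$, the signal $\sum_{i\in I}a_i\otimes u$ has a projection of norm 33 on $V_0$ and of norm at most 1 on each correct subspace. If $\beta_0\ge1/4$, its first selection is incorrect. So the conclusion cannot hold for all signals.

Now make the blocks so dense that $1-\beta^2\le\tau^4$. Take the random signal of Theorem 3 with $2\ge\sigma_1>\dots>\sigma_m\ge1$, and put $x_k=\sigma_k\zeta_k$. Each step removes the projection on the selected subspace, up to a relative error $\tau^2$. For small $\tau$, the restricted run therefore visits blocks $1,\dots,m$ in order. The visit to block $k$ adds $\tau x_k+O(\tau^2)$ to the other correct projections. Thus, as $\tau\to0$ and uniformly in the $\zeta_k$,
$$P_ir_m=\tau\sum_{k>i}x_k+O(\tau^2)\quad(i\in I),\qquad P_0r_m=\mu\tau\sum_k(k-1)x_k+O(\tau^2).$$

By Kolmogorov's maximal inequality, $\max_i\|\sum_{k>i}x_k\|\le8\sqrt m$ with probability at least $15/16$. The variable $U=\|\sum_k(k-1)x_k\|^2$ has mean at least $m^3/8$ and variance at most $2(\mathbb EU)^2/K$. Hence $U\ge m^3/16$ with probability at least $1-8/K$.

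On both events, the projection on $V_0$ has norm at least $8.25\,\tau\sqrt m-O(\tau^2)$, and the correct projections have norm at most $8\tau\sqrt m+O(\tau^2)$. So MP selects $B_0$ within $m+1$ iterations with probability at least $15/16-8/K$. The same computation applies to the block MP of [5]. On these subspaces and signals, MP with random blocks succeeds with high probability, while projecting on whole blocks usually fails.

## VII. Random Blocks in Grassmannian Packings

In [4], a dictionary is built by computing a packing of subspaces and then adding atoms inside each of them. Theorem 1 applies directly. For the packing of [4, Table I] with $d=100$, $K=3$, $N=50$ and $\mu\le0.104$, the guarantee given there is $m=2$. The condition $(2m-1)\mu<\beta$ gives $m=3$ for orthonormal blocks, and $m=5$ when $\beta>0.936$.

In high dimension, random atoms give much more.

*Corollary 1:* Suppose that $N$ subspaces of dimension $K$ in $\mathbb R^d$ satisfy
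$$\mu^2\le C_0K/d,\qquad\Big\|\sum_jP_j\Big\|\le C_0NK/d .$$
Fill them with random blocks as in (7), and assume $\Lambda=\log(NK)\le c_0b^4K$. There is $c_1>0$, depending only on $C_0$, such that the following holds whenever
$$m\le c_1b^2\min\Big\{\frac{\sqrt d}\Lambda,\ \frac d{K\Lambda^3}\Big\}. \tag{28}$$
Let $I$ be an independent, uniformly random set of $m$ indices, and let $f$ be as in Theorem 3. With probability at least $1-2(NK)^{-2}-e^{-c_0b^4K}$, MP selects only correct blocks in its first $\lfloor e^{c_0b^4K}\rfloor$ iterations.

*Proof of Corollary 1.* We use the conditioning bound of Bajwa, Duarte and Calderbank [10, Lemma 1 and eq. (2)], applied to orthonormal bases of the $V_j$. Put $\Gamma=\|\sum_jP_j\|/N$. Combined with Markov's inequality, their bound states that
$$\delta(I)\le C\big(\mu\Lambda+\mu\sqrt{m\Lambda}+\sqrt{m\Gamma\Lambda}+m\Gamma\big)$$
except with probability $2(NK)^{-2}$. The first term can be dropped. Indeed, the second term dominates it if $m\ge\Lambda$, and otherwise $\delta(I)\le m\mu\le\mu\sqrt{m\Lambda}$ for every $I$. For small $c_1$, (28) then gives $\delta(I)\le c_0/\Lambda$ as well as (11). Apply Theorem 3 conditionally on $I$. □

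For a concrete comparison, let $d/K$ be a power of two. Take the subspaces $a\otimes\mathbb R^K$, where $a$ runs through the coordinate basis $(e_i)$ and the Hadamard basis of $\mathbb R^{d/K}$. This is the real analogue of a construction in [5], and it has $C_0=1$. Let $b\in[\frac14,\frac12]$ and $K\ge C\log d$, so that $\beta\ge1/4$ with high probability.

For $m\le d/K$ we then have $\mu_{1_B}(m)\ge m\mu/4$, so (1) forces $m<4\sqrt d/K^{3/2}$. If $4\sqrt{d/K}<m\le d/K$, the first selection for $\sum_{i\le m}e_i\otimes u$ is incorrect. Table I summarizes the orders.

| Result | Signals covered | Order of $m$ |
|---|---|---|
| Condition (1), from [4] | all | $\sqrt d/K^{3/2}$ |
| Theorem 1 | all | $\sqrt{d/K}$, which is optimal |
| Corollary 1 | random support and directions, for $e^{\Omega(K)}$ iterations | $\min\{\sqrt d/\log d,\ d/(K\log^3d)\}$ |

TABLE I. Number of blocks handled by MP in the coordinate–Hadamard packing with random blocks.

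For $K\ge\sqrt d$, the last line is within a factor $O(\log^3d)$ of $d/K$, the largest number of blocks whose spans can be linearly independent.

## VIII. Conclusions

Redundancy inside the blocks helps block selection as well as approximation. In the worst case its effect is given by the sharp condition (3). With random atoms it also keeps the components of a random signal from lining up, which carries MP past the order $1/\mu$ on fixed subspaces. Example 2 shows that this second effect can disappear when the blocks are too dense.

Theorem 3 has limitations. It treats noiseless real signals over a finite, although very long, run. It needs at least $\exp(C\sqrt{K\log(NK)})$ atoms per block, and its constants are not meant for small dimensions. We do not know whether polynomially many atoms suffice, or whether the term $\sqrt K/\mu$ in (11) can be removed.
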